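# A SHORT PROOF OF THE ASYMPTOTIC LINEARITY OF ONE-STEP KERNEL ESTIMATORS OF GLOBAL REGRESSION FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

We give a short, elementary proof of the theorem of Doksum and Samarov (1995) that the one-step estimator of $E\phi(\mathbf X,m(\mathbf X))$, built from a leave-one-out kernel estimator of the regression function $m$, is asymptotically linear. The setting is theirs: the response has a finite fourth moment and bounded conditional variance, the design density and the regression are smooth, the kernel has a matching order, and $\phi$ is smooth in its second argument and vanishes where the design density is small and near the boundary of its support. The proof uses one fourth-moment bound for a sample mean and the orthogonality of products of independent errors. It needs no uniform convergence theorem, no linearization of the kernel ratio and no $U$-statistic projection. It also gives the order of the remainder, under a weaker bandwidth condition.

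*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Integral regression functionals, one-step estimator, leave-one-out kernel estimator, asymptotic linearity, nonparametric $R$-squared.

## 1. Introduction.

Let $Y$ be a real response, $\mathbf X\in R^d$ a random vector of covariates and $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$. The share of the variance of $Y$ that $\mathbf X$ accounts for is Pearson's correlation ratio $\eta^2=\mathrm{Var}(m(\mathbf X))/\mathrm{Var}(Y)$. The hard part of estimating it is the estimation of $Em^2(\mathbf X)$. With a weight inserted to remove boundary effects, this is a functional of the form

$$S(F)=E\phi(\mathbf X,m(\mathbf X)), \tag{1.1}$$

where $F$ is the distribution of $(\mathbf X,Y)$. Doksum and Samarov [(1995), Theorem 2.1] estimated (1.1) by inserting a leave-one-out kernel regression estimator into the influence function. Under moment, smoothness, support and bandwidth conditions, they showed that the result differs by $o_p(n^{-1/2})$ from the same average formed with the true $m$.

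Their proof expands the estimator and then linearizes the kernel ratio, which leaves three remainder terms. The second moment of one of them is a sum over four indices. The other two are handled with a quoted theorem on the uniform consistency of kernel density estimators, a supremum bound on the regression estimator, and a lemma on integrated squared errors.

Two observations replace these steps. First, at a design point in the region that matters, the kernel estimators have errors with fourth moment $o(1/n)$. Summed over the sample, the fourth powers of the errors therefore tend to zero. This one fact keeps all the denominators away from zero, keeps all the fitted values in the range where $\phi$ is smooth, and bounds the quadratic term of the expansion. Second, the kernel ratio need not be linearized. Given the covariates it is already linear in the responses, and the $i$th fitted value does not involve the $i$th response. As a result, the summands of the linear term behave, up to a factor of 2, as if they were uncorrelated.

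In Section 2 we state the theorem and compare its conditions with the original ones. The original statement leaves three points implicit, and we make them explicit there. Section 3 contains the proofs, which quote no result from the theory of kernel estimation.

One-step estimators are treated at length in Bickel, Klaassen, Ritov and Wellner (1993). Kernel plug-in estimators of smooth functionals were analyzed through uniform convergence rates and $U$-statistic projections by Samarov (1993) and Newey (1994), among others. Rothe and Firpo (2019) showed that doubly robust estimators with kernel-type first stages tolerate a wide range of bandwidths. Da Veiga, Gamboa, Klein, Lagnoux and Prieur (2023) estimate $Em^2(\mathbf X)$ with boundary-corrected kernels.

Short proofs are available when $m$ is fitted on a separate part of the sample [Chernozhukov et al. (2018); see Dette and Han (2026), Theorem 2.4, for $\eta^2$, and Chernozhukov and Shi (2026) for higher-order corrections]. These concern different estimators, and they take the rate of convergence of the fit as a hypothesis. Chen, Syrgkanis and Austern (2022) avoid splitting by assuming a rate together with leave-one-out stability. Both would remain to be verified for the kernel ratio, whose denominator may vanish.

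The estimator and the initial Taylor expansion below are those of Doksum and Samarov, and our two tools are classical. Bounding many deviations at once by summing fourth moments goes back to Cantelli (1917). Lemma 3.2 is the variance calculation for a quadratic form with zero diagonal [Hoeffding (1948) and Whittle (1960)]. Kline, Saggio and Sølvsten (2020) use that calculation for leave-out estimators, and the double centering argument of Chen, Syrgkanis and Austern (2022) is a nonlinear relative. Conditioning on the design of a linear smoother is also standard [Stone (1977) and Robinson (1987)]. Our contribution is to show that these two tools suffice for the whole theorem.

## 2. Estimation of integral functionals of regression.

Let $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be independent copies of $(\mathbf X,Y)$. Write $f$ for the density of $\mathbf X$, and put $g=mf$ and $\sigma^2(\mathbf x)=\mathrm{Var}(Y|\mathbf X=\mathbf x)$. For a kernel $K$ and a bandwidth $h=h_n$, let $K_h(\mathbf u)=h^{-d}K(\mathbf u/h)$ and

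$$\hat f_i=\frac1{n-1}\sum_{j\ne i}K_h(\mathbf X_j-\mathbf X_i),\qquad \hat g_i=\frac1{n-1}\sum_{j\ne i}Y_jK_h(\mathbf X_j-\mathbf X_i),\qquad \hat m_i=\frac{\hat g_i}{\hat f_i}. \tag{2.1}$$

The value given to $\hat m_i$ when $\hat f_i=0$ is immaterial. Let $\phi(\mathbf x,t)$ be measurable, with $l$th derivative $\phi^{(l)}$ in $t$. The one-step estimator of (1.1) is

$$\hat S_n=\frac1n\sum_{i=1}^nD(\mathbf X_i,Y_i,\hat m_i),\qquad\text{where } D(\mathbf x,y,t)=\phi(\mathbf x,t)+\phi^{(1)}(\mathbf x,t)(y-t). \tag{2.2}$$

**THEOREM 2.1.** *Let $B\subset R^d$ be a bounded Borel set, let $U=\{\mathbf x:\mathrm{dist}(\mathbf x,B)<r\}$ for some $r>0$, and let $k\ge0$ be an integer. Suppose that the following hold.*

*Condition 1. $EY^4<\infty$, and $\sigma^2$ is bounded on $U$.*

*Condition 2. $f\ge\delta>0$ on $U$, and $\phi(\mathbf x,\cdot)\equiv0$ for $\mathbf x\notin B$. For some $b>\sup_B|m|$, the functions $\phi,\phi^{(1)},\phi^{(2)},\phi^{(3)}$ exist and are bounded on $B\times[-b,b]$.*

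*Condition 3. The partial derivatives of $f$ and $g$ of orders $0,\dots,k$ exist and are Lipschitz on $U$.*

*Condition 4. (a) $n^{1/4}h^{k+1}\to0$ and (b) $n^{1/2}h^d\to\infty$.*

*Condition 5. $K$ is bounded, vanishes outside the unit ball and has integral 1, and its moments of total degree $1,\dots,k$ are zero.*

*Then, with $v_n=h^{2(k+1)}+(nh^d)^{-1}$,*

$$\hat S_n-\frac1n\sum_{i=1}^nD(\mathbf X_i,Y_i,m(\mathbf X_i))=O_p(v_n)=o_p(n^{-1/2}). \tag{2.3}$$

**REMARK 2.1.** Doksum and Samarov (1995) impose Conditions 1 and 3 on the support $S_{\mathbf X}$ of $f$, and take $\phi$ to be supported on an open convex set $\Phi$ on which $f\ge\delta$. Their proof also uses three points that their statement does not spell out:

- (i) for $\mathbf x\notin\Phi$, $\phi(\mathbf x,t)$ vanishes for every $t$;
- (ii) $b>\sup_\Phi|m|$;
- (iii) $\phi$ vanishes for $\mathbf x$ outside a set $B\subset\Phi$ that lies at a positive distance from the complement of $S_{\mathbf X}$.

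Without (i) or (ii), nothing would be assumed about $\phi$ at points where (2.2) evaluates it. The set $\Phi$ is bounded, because it is open and convex with volume at most $1/\delta$. Hence (iii) is automatic if "supported on $\Phi$" means that the closed support lies in $\Phi$. It is also automatic if $f$ is continuous on $R^d$. Remark 2.2 shows that it cannot be dropped.

With (i)–(iii) understood, their conditions imply ours. Indeed, for small $r$ we have $U\subset S_{\mathbf X}$, and $f\ge\delta/2$ on $U$ by the Lipschitz condition. Their requirement $n^{1/2}h^{k+1}\to0$ implies Condition 4(a). Thus Theorem 2.1 contains their theorem. We do not need their assumptions that $k\ge d$, that $K$ is symmetric, or that $\phi$ is continuous in $\mathbf x$.

**REMARK 2.2.** Let $d=1$, $k=4$ and $h=n^{-1/9}$. Let $X$ be uniform on $\Phi=(0,1)$, and let $Y=X+\varepsilon$ with $\varepsilon$ standard normal and independent of $X$. Take

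$$\phi(x,t)=x(1-x)t^2\,1\{0<x<1\},\qquad K(u)=\tfrac{15}{128}(15-70u^2+63u^4)\,1\{|u|\le1\}.$$

All the original conditions hold, with "supported on $\Phi$" read as "zero outside $\Phi$," and so do (i) and (ii) with $b=2$. But (iii) fails, and the left-hand side of (2.3) is not $o_p(n^{-1/2})$. We verify this at the end of Section 3.

**REMARK 2.3.** The bandwidth $h=n^{-1/(2k+2+d)}$, which balances squared bias and variance in the estimation of $m$, satisfies Condition 4 whenever $2(k+1)>d$. In that case undersmoothing is unnecessary, in agreement with the findings of Rothe and Firpo (2019) for doubly robust estimators.

Since $ED(\mathbf X,Y,m(\mathbf X))=S(F)$, the central limit theorem gives the following.

**COROLLARY 2.1.** *Under Conditions 1–5, $n^{1/2}(\hat S_n-S(F))$ converges in distribution to a normal law with mean zero and variance*

$$\mathrm{Var}\,\phi(\mathbf X,m(\mathbf X))+E\big[\phi^{(1)}(\mathbf X,m(\mathbf X))^2\sigma^2(\mathbf X)\big].$$

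The choice $\phi(\mathbf x,t)=w(\mathbf x)t^2$, with $w$ bounded and zero outside $B$, gives the quadratic functional on which the weighted correlation ratio is based.

## 3. Proofs.

We write $f_i,g_i,m_i$ for the values of $f,g,m$ at $\mathbf X_i$, and $\varepsilon_i=Y_i-m_i$. The letter $C$ denotes constants that do not depend on $n$, $i$ or $\mathbf x$. We take $n$ so large that $h<\min(r,1)$ and $nh^{2d}\ge1$. Condition 4 says exactly that $nv_n^2\to0$.

**LEMMA 3.1.** *Let $e_i=1\{\mathbf X_i\in B\}\,(|\hat f_i-f_i|+|\hat g_i-g_i|)$. Under Conditions 1–5, $Ee_i^4\le Cv_n^2$.*

**PROOF.** Fix $\mathbf x\in B$. Let $(Z,q)$ stand for either $(1,f)$ or $(Y,g)$, and put $V=ZK_h(\mathbf X-\mathbf x)$. Then

$$|EV-q(\mathbf x)|\le Ch^{k+1},\qquad EV^2\le Ch^{-d},\qquad EV^4\le Ch^{-4d}. \tag{3.1}$$

For the first bound, expand $q$ to order $k$ in $EV=\int K(\mathbf u)q(\mathbf x+h\mathbf u)\,d\mathbf u$ and use Conditions 3 and 5. The second holds because $E(Z^2|\mathbf X=\cdot)f$, which is $f$ or $\sigma^2f+g^2/f$, is bounded on $U$. The third holds because $K$ is bounded and $EZ^4<\infty$.

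The mean $\bar V$ of $n-1$ independent copies of $V$ therefore satisfies

$$E(\bar V-EV)^4\le\frac{3(EV^2)^2}{(n-1)^2}+\frac{16EV^4}{(n-1)^3}\le\frac C{(nh^d)^2}\Big(1+\frac1{nh^{2d}}\Big)\le\frac C{(nh^d)^2}. \tag{3.2}$$

Adding the bias gives $E(\bar V-q(\mathbf x))^4\le Cv_n^2$. Given $\mathbf X_i=\mathbf x$, both $\hat f_i$ and $\hat g_i$ are means of this form. □

**LEMMA 3.2.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be any independent variables with mean zero and finite variances $\sigma_i^2$. Let $T_i=c_i+\sum_{j\ne i}c_{ij}\varepsilon_j$, with nonrandom coefficients. Then*

$$E\Big(\sum_i\varepsilon_iT_i\Big)^2\le2\sum_i\sigma_i^2\,ET_i^2.$$

**PROOF.** We have $\sum_i\varepsilon_iT_i=\sum_ic_i\varepsilon_i+\sum_{i<j}(c_{ij}+c_{ji})\varepsilon_i\varepsilon_j$. Any two of these terms are orthogonal, because some index occurs in exactly one of them. The second moment is thus

$$\sum_ic_i^2\sigma_i^2+\sum_{i<j}(c_{ij}+c_{ji})^2\sigma_i^2\sigma_j^2\le2\sum_i\sigma_i^2\Big(c_i^2+\sum_{j\ne i}c_{ij}^2\sigma_j^2\Big),$$

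and the last expression in parentheses is $ET_i^2$. □

**PROOF OF THEOREM 2.1.** Put $\Delta_i=\hat m_i-m_i$ if $\mathbf X_i\in B$ and $\hat f_i\ge\delta/2$, and $\Delta_i=0$ otherwise. Since $\hat m_i-m_i=[(\hat g_i-g_i)-m_i(\hat f_i-f_i)]/\hat f_i$, Lemma 3.1 gives

$$|\Delta_i|\le Ce_i,\qquad E\Delta_i^4\le Cv_n^2,\qquad E\sum_ie_i^4\le Cnv_n^2\to0. \tag{3.3}$$

In particular, $\max_ie_i\to0$ in probability. So, with probability tending to 1, we have $\hat f_i\ge\delta/2$ and $|\hat m_i|\le b$ for every $i$ with $\mathbf X_i\in B$.

On this event we use $\partial D/\partial t=\phi^{(2)}(\mathbf x,t)(y-t)$. With $a_i=\phi^{(2)}(\mathbf X_i,m_i)$, we obtain, for every $i$,

$$D(\mathbf X_i,Y_i,\hat m_i)-D(\mathbf X_i,Y_i,m_i)=\int_0^{\Delta_i}\phi^{(2)}(\mathbf X_i,m_i+s)(\varepsilon_i-s)\,ds=a_i\varepsilon_i\Delta_i+R_i, \tag{3.4}$$

where $|R_i|\le C(1+|\varepsilon_i|)\Delta_i^2$ because $\phi^{(2)}$ and $\phi^{(3)}$ are bounded. (All terms vanish if $\mathbf X_i\notin B$.) By the Cauchy–Schwarz inequality and (3.3),

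$$E\sum_i(1+|\varepsilon_i|)\Delta_i^2\le Cnv_n. \tag{3.5}$$

For the linear term, condition on $\mathbf X_1,\dots,\mathbf X_n$. The $\varepsilon_j$ remain independent with mean zero, while $a_i$, $\hat f_i$ and the case in the definition of $\Delta_i$ become nonrandom. By (2.1), $T_i=a_i\Delta_i$ is then an affine function of the $\varepsilon_j$ with $j\ne i$. Apply Lemma 3.2 and take expectations. Since $a_i^2\sigma^2(\mathbf X_i)\le C$,

$$E\Big(\sum_ia_i\varepsilon_i\Delta_i\Big)^2\le C\sum_iE\Delta_i^2\le Cnv_n. \tag{3.6}$$

Now average (3.4) over $i$. By (3.5), (3.6) and Markov's inequality, the left-hand side of (2.3) is $O_p(v_n+(v_n/n)^{1/2})$. This is $O_p(v_n)$ because $v_n\ge1/n$, and it is $o_p(n^{-1/2})$ because $nv_n^2\to0$. □

**PROOF OF THE CLAIM IN REMARK 2.2.** This example is not needed for Theorem 2.1. Direct integration shows that $K$ satisfies Condition 5 with $k=4$, that $\int_0^sK\ge0$ for $0\le s\le1$, and that $\int_0^1uK(u)\,du=15/256$. Also $n^{1/2}h^5\to0$ and $n^{1/2}h\to\infty$. With $w_i=X_i(1-X_i)$, the left-hand side of (2.3) equals

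$$\frac2n\sum_iw_i\varepsilon_i(\hat m_i-m_i)-\frac1n\sum_iw_i(\hat m_i-m_i)^2. \tag{3.7}$$

Let $f_h(x)=EK_h(X-x)$, $g_h(x)=EYK_h(X-x)$ and $m_h=g_h/f_h$. For $h<1/2$ and $x=sh$ with $0<s\le1$,

$$f_h(x)=\int_{-s}^1K(u)\,du\ge\frac12,\qquad m_h(x)-m(x)=\frac h{f_h(x)}\int_{-s}^1uK(u)\,du.$$

The situation near 1 is symmetric, and $f_h=1$ and $m_h=m$ on $[h,1-h]$. Hence $|m_h-m|\le Ch$ on $(0,1)$, and $|m_h-m|\ge ch$ on $[s_0h,2s_0h]$ for some positive constants $c$ and $s_0$. This interval contains $(1+o_p(1))s_0nh$ observations, each with $w_i\ge s_0h/2$. So, for some $c'>0$ and with probability tending to 1,

$$\frac1n\sum_iw_i(m_h(X_i)-m_i)^2\ge c'h^4. \tag{3.8}$$

The bound (3.2) holds here for all $x\in(0,1)$. The argument for (3.3), with $f_h,g_h,m_h$ in place of $f,g,m$, shows that $\min_i\hat f_i\ge1/4$ with probability tending to 1, and that

$$E\big[(\hat m_i-m_h(X_i))^2\,1\{\hat f_i\ge1/4\}\big]\le\frac C{nh}=Ch^8.$$

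By Lemma 3.2, applied as in (3.6), the first term of (3.7) is $O_p(hn^{-1/2})$. By (3.8) and the triangle inequality, the average subtracted in (3.7) exceeds $c'h^4/2=c'n^{-4/9}/2$ with probability tending to 1. Thus $n^{1/2}$ times (3.7) tends to $-\infty$ in probability. □
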